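# Computational limits of model approximation bounds in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal policy of a finite approximate Markov decision process is to be used in a true model that is only known to lie within given weighted distances of it. Bozkurt, Mahajan, Nayyar, and Ouyang bound the resulting loss by $U=2H(\varepsilon+\gamma\delta\operatorname{Lip}(\hat V^\star))$. Here $\varepsilon$ and $\delta$ are the cost and transition distances, and $H=1/(1-\gamma\kappa)$ is the effective horizon of the weighted norm. We ask how much of $U$ can be removed by an efficient analysis that reads the whole approximate model. For every fixed $\delta\in(0,1/25]$, we show that it is NP-hard to tell whether the policy is optimal in *every* admissible model or loses $(1-O(1/(\gamma\delta H)))U$ in one of them. This holds with two actions and exactly known costs, for total variation distance when $\kappa=1$ and for a suitable Wasserstein distance when $\kappa>1$. A new bound based on linear programming shows that the order of the remainder is optimal. When only the costs are uncertain, the best ratio to the worst-case loss that a polynomial-time bound can guarantee is exactly $H$, unless P = NP.

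## I. Introduction

We study guarantees for a policy that is designed in one Markov decision process (MDP) and deployed in another. A designer computes an optimal policy $\hat\pi^\star$ of an approximate model $\hat{\mathcal M}$. About the true model $\mathcal M$, the designer knows that its costs are within $\varepsilon$, and its transitions within $\delta$, of those of $\hat{\mathcal M}$. How small a loss can the designer certify?

Guarantees of this type go back to Whitt [2] and Müller [3]; see [4] for recent developments. Bozkurt, Mahajan, Nayyar, and Ouyang [1] extended them to weighted norms. If a weight function $w$ grows in expectation by a factor of at most $\kappa$ per step, their distance-based bound [1, Theorem 5, part 4] gives

$$
\|V^{\hat\pi^\star}-V^\star\|_w\le U:=\frac{2}{1-\gamma\kappa}\bigl[\varepsilon+\gamma\delta\operatorname{Lip}(\hat V^\star)\bigr]. \tag{1}
$$

They show on examples that changing the weight or transforming the cost can tighten their bounds considerably. They leave the choice of weight as a direction for research.

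One way to assess a bound is to find a model that attains it, as Lobel and Parr [5] do for their version of the simulation lemma. Such an example says little about other models. Since (1) summarizes $\hat{\mathcal M}$ by one Lipschitz constant, one may hope that a closer look at $\hat{\mathcal M}$ yields a much better bound whenever (1) is loose.

The best possible bound is the largest loss $R$ over all models consistent with the designer's information. In robust optimization this is called the maximum regret, and its exact computation is known to be hard. For linear programs with interval costs this is due to Averbakh and Lebedev [6], and hardness of approximation for problems with interval costs is studied in [7]. For MDPs, Xu and Mannor [8] proved hardness of minimax regret with uncertain rewards. Petrik, Chow, and Ghavamzadeh [9] proved hardness of comparing two policies over $\ell_1$ balls of transitions. Closest to our setting, Engelen et al. [10] show that certifying the regret of a given policy is coNP-hard under rectangular uncertainty. Song and Marrero [11] show that verifying near-optimality is coNP-hard with known rewards and any fixed discount factor.

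These MDP results concern exact optimization or exact thresholds. They leave room for an efficient bound that is always within, say, $U/100$ of $R$. To our knowledge, no earlier result rules this out, or identifies the best achievable approximation ratio for MDPs with uncertain costs.

Write $H=1/(1-\gamma\kappa)$. Our results, all for finite models, are the following.

- **The bound (1) is asymptotically unimprovable in polynomial time, even where the true loss is zero.** For fixed $\delta\in(0,1/25]$, it is NP-hard to distinguish $R\ge(1-O(1/(\gamma\delta H)))U$ from $R=0$ (Theorem 1). The distance is total variation when $\kappa=1$ and a Wasserstein distance when $\kappa>1$. Unless NP = coNP, it does not help to be handed the best weight function or any other short, efficiently checkable certificate.
- **The remainder has the right order.** We give a polynomial-time bound that, when $R=0$, removes a fraction $1/(1+2\gamma\delta\ell H)$ of $U$ (Theorem 2). The constant $\ell$ depends on the metric and equals one in the hard instances.
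- **For cost errors, the effective horizon is the exact threshold.** When $\delta=0$, the same bound is at most $HR$. No smaller factor is possible for any $\gamma$ and $\kappa$, unless P = NP (Theorem 3). We also determine the best guarantee as a function of $r=R/U\le\gamma\kappa$, up to a factor $1+r$.

*Notation.* For a probability vector $p$ and a function $f$, we write $pf=\sum_s p(s)f(s)$. We use $\|f\|_w=\max_s|f(s)|/w(s)$, $\operatorname{span}(f)=\max f-\min f$, and $[n]=\{1,\dots,n\}$. Inequalities between functions hold pointwise. Time starts at $0$.

## II. Preliminaries

### A. Markov decision processes and distances

An MDP $\mathcal M=\langle\mathcal S,\mathcal A,P,c,\gamma\rangle$ has finite state and action sets with $|\mathcal S|\ge2$, transition rows $P_{sa}=P(\cdot\mid s,a)$, per-step cost $c$, and discount factor $\gamma\in(0,1)$. The expected discounted cost of a policy $\pi$ is $V^\pi$, the optimal value function is $V^\star$, and $\pi^\star$ is a deterministic optimal policy. Hats mark the same objects in $\hat{\mathcal M}$.

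Given a metric $d$ on $\mathcal S$, let $W_d$ be the Wasserstein distance and $\operatorname{Lip}$ the Lipschitz constant. This covers all three distances used in [1]:

- a general $d$ gives the Wasserstein distance;
- $d(s,s')=2$ for $s\ne s'$ gives total variation, normalized as the $\ell_1$ distance;
- $d(s,s')=w(s)+w(s')$ for $s\ne s'$ gives weighted total variation [19].

### B. Two hard problems

We say that it is *NP-hard to distinguish (a) from (b)* if a polynomial-time map sends satisfiable Boolean formulas to objects with property (a), and unsatisfiable ones to objects with property (b). We use two published results.

**Fact 1 (Set splitting [13]).** Given a finite set and a list of 4-tuples of its elements, it is NP-hard to distinguish (a) from (b):

- (a) some two-coloring of the elements leaves no tuple monochromatic;
- (b) every two-coloring leaves at least $1/9$ of the tuples monochromatic.

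A *label cover* instance consists of a bipartite graph on $\mathcal X\cup\mathcal Y$, in which all vertices of $\mathcal X$ have the same degree, and a map $\varphi_{xy}\colon[m]\to[n]$ for each edge. Its *value* is the largest fraction of edges with $\varphi_{xy}(a(x))=k(y)$, over all labelings $a\colon\mathcal X\to[m]$ and $k\colon\mathcal Y\to[n]$.

**Fact 2 (Label cover [14], [15]).** For every $\nu_0>0$, there are $m,n$ for which it is NP-hard to distinguish value $1$ from value at most $\nu_0$.

## III. Problem formulation and main results

### A. Valid bounds

An *instance* $I$ consists of the following rational data:

- a model $\hat{\mathcal M}$ with a deterministic optimal policy $\hat\pi^\star$;
- a weight $w\ge1$ and a constant $\kappa\in[1,1/\gamma)$ such that $\hat P_{sa}w\le\kappa w(s)$ for all $(s,a)$;
- a metric $d$ and radii $\varepsilon,\delta\ge0$.

**Definition 1 (Admissible models).** A model $\mathcal M$ with the same states, actions, and discount factor as $\hat{\mathcal M}$ is *admissible* if, for all $(s,a)$,

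$$
|c(s,a)-\hat c(s,a)|\le\varepsilon w(s),\qquad W_d(P_{sa},\hat P_{sa})\le\delta w(s),\qquad P_{sa}w\le\kappa w(s).
$$

The first two conditions bound the maximal distances between models defined in [1]. The third is the stability condition of [1, Assumption 5]. Set

$$
\theta=\varepsilon+\gamma\delta\operatorname{Lip}(\hat V^\star),\qquad \ell=\max_{s\ne s'}\frac{w(s)+w(s')}{d(s,s')},\qquad \lambda=2\gamma\delta\ell H.
$$

Thus $U=2H\theta$. For weighted total variation, $\ell=1$.

**Definition 2 (Valid bounds).** The *worst-case loss* of an instance is

$$
R=\sup_{\mathcal M\text{ admissible}}\|V^{\hat\pi^\star}-V^\star\|_w .
$$

A function $B$ of the instance is a *valid bound* if $B\ge R$ on every instance.

**Problem 1.** Determine how much a valid bound that is computable in polynomial time can improve on $U$.

For an admissible model, define the signed Bellman mismatch $\xi$ and the action gaps $\hat g$ and $g$ by

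$$
\begin{aligned}
\xi(s,a)&=c(s,a)-\hat c(s,a)+\gamma(P_{sa}-\hat P_{sa})\hat V^\star,\\
\hat g(s,a)&=\hat c(s,a)+\gamma\hat P_{sa}\hat V^\star-\hat V^\star(s)\ \ge 0,\\
g(s,a)&=c(s,a)+\gamma P_{sa}V^{\hat\pi^\star}-V^{\hat\pi^\star}(s).
\end{aligned}
$$

Let $\Delta=V^{\hat\pi^\star}-\hat V^\star$ and $\Delta^\star=V^\star-\hat V^\star$. The next lemma collects standard facts; see [1], [17].

**Lemma 1.** *Every admissible model has the following properties.*

1. *$|\xi(s,a)|\le\theta w(s)$, and $|(P_{sa}-\hat P_{sa})f|\le\delta\ell\|f\|_w\,w(s)$ for every $f$.*
2. *We have $-H\theta w\le\Delta^\star\le\Delta\le H\theta w$, and*
$$
\begin{aligned}
\Delta(s)&=\xi(s,a)+\gamma P_{sa}\Delta &&\text{for }a=\hat\pi^\star(s),\\
\Delta^\star(s)&=\hat g(s,a)+\xi(s,a)+\gamma P_{sa}\Delta^\star &&\text{for }a=\pi^\star(s).
\end{aligned}\tag{2}
$$
3. *For all $(s,a)$, we have $V^{\hat\pi^\star}(s)-V^\star(s)\ge-g(s,a)$ and*
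$$
g(s,a)=\hat g(s,a)+\xi(s,a)+\gamma P_{sa}\Delta-\Delta(s). \tag{3}
$$
4. *For every policy $\pi$,*
$$
V^{\hat\pi^\star}(s)-V^\pi(s)=-\mathbb E^\pi\Bigl[\sum_{t\ge0}\gamma^tg(S_t,A_t)\Bigm|S_0=s\Bigr]. \tag{4}
$$

The proof is in Appendix A. Part 2 recovers $R\le U$.

### B. A lower bound for errors in the dynamics

The main step is to show that it is hard to tell whether a small perturbation can split a Markov chain in two, or whether all small perturbations mix quickly. Call two kernels *$\tau$-close* if corresponding rows are within $\ell_1$ distance $2\tau$. Let $p_0=\frac12\cdot18^{-6}\cdot4^{-26}$.

**Lemma 2 (Splitting versus mixing).** *Fix a rational $\tau\in(0,1/50]$ and let $k=\lceil1/\tau\rceil$. From a set splitting instance one can construct in polynomial time a kernel $Q$ on a finite set $\mathcal Z$, two states $o_+,o_-$, and a function $\phi\colon\mathcal Z\to[-1,1]$ with $\phi(o_\pm)=\pm1$, such that the following hold.*

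1. *In case (a) of Fact 1, some kernel $Q'$ that is $\tau$-close to $Q$ has disjoint closed sets $\mathcal Z_+\ni o_+$ and $\mathcal Z_-\ni o_-$, and $(Q'-Q)\phi=\pm2\tau$ on $\mathcal Z_\pm$.*
2. *In case (b), for all kernels $Q_1,\dots,Q_n$ that are $\tau$-close to $Q$ and all $f$,*
$$
\operatorname{span}(Q_1\cdots Q_nf)\le(1-p_0)^{\lfloor n/k\rfloor}\operatorname{span}(f).
$$

The proof is in Appendix B. The idea of encoding a satisfying assignment as two disjoint closed classes comes from Tsitsiklis [12]. Lemma 2 adds two features that we need. The mixing time in part 2 does not depend on the size of the instance. The perturbation in part 1 also creates the largest possible mismatch at every step.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix rationals $\gamma\in(0,1)$, $\kappa\in[1,1/\gamma)$, $\varepsilon\ge0$, and $\delta\in(0,1/25]$. Among instances with these parameters, two actions, and $\ell=\operatorname{Lip}(\hat V^\star)=1$, it is NP-hard to distinguish (a) from (b):*

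- *(a) $R\ge(1-C/\lambda)\,U$;*
- *(b) $\hat\pi^\star$ is the only optimal stationary policy of every admissible model, so that $R=0$.*

*If $\kappa=1$, this holds with $w\equiv1$ and total variation distance.*

The proof is in Appendix C.

**Corollary 1.** *Fix parameters as in Theorem 1 with $2\gamma\delta H>C$, and consider the instances described there.*

1. *Unless P = NP, every polynomial-time valid bound is at least $(1-C/\lambda)U$ on some instance with $R=0$.*
2. *Let $B(I,y)\in[R,\infty]$ be computable in polynomial time from an instance $I$ and an auxiliary string $y$ of polynomially bounded length. Unless NP = coNP, some instance with $R=0$ has $\min_yB(I,y)\ge(1-C/\lambda)U$.*

*Proof.* If part 1 failed, comparing the bound with $(1-C/\lambda)U$ would decide satisfiability. If part 2 failed, a string $y$ with $B(I,y)<(1-C/\lambda)U$ would exist exactly for the unsatisfiable formulas. ∎

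### C. A matching bound based on linear programming

Let $\xi^+(s,a)\ge0$ and $\xi^-(s,a)\le0$ be the largest and smallest values of $\xi(s,a)$ over admissible models. Define

$$
K=\frac{H\theta}{1+\lambda},\qquad \omega=\gamma\delta\ell K,\qquad j^+=\max\{\xi^+-\omega w,\,0\},\qquad j^-=\min\{\xi^-+\omega w,\,0\}.
$$

Let $\mathcal F$ be the polytope of functions $f$ such that $\|f\|_w\le K$ and

$$
j^-(s,a)\le f(s)-\gamma\hat P_{sa}f\le j^+(s,a)\qquad\text{for all }s\text{ and }a=\hat\pi^\star(s).
$$

It contains $0$. Let $b$ be the smallest nonnegative number such that

$$
f(s)-\gamma\hat P_{sa}f-j^-(s,a)-\hat g(s,a)\le b\,w(s)\qquad\text{for all }f\in\mathcal F,\ s\in\mathcal S,\ a\ne\hat\pi^\star(s). \tag{5}
$$

**Theorem 2.** *The number $B_{\rm LP}=Hb+\frac{\lambda}{1+\lambda}U$ is computable in polynomial time. On every instance,*

$$
R\le B_{\rm LP}\le HR+\frac{\lambda}{1+\lambda}\,U .
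$$

The proof is in Appendix D.

**Remark 1.** Consider instances with $R=0$, $\ell=1$, and $0<\delta\le1/25$. If P ≠ NP, the largest fraction of $U$ that can always be removed in polynomial time lies between $1/(1+\lambda)$ and $C/\lambda$. For $\lambda\ge1$, the removable amount is therefore $\Theta(\theta/(\gamma\delta))$. This amount does not grow with $H$, whereas $U=2H\theta$ does.

### D. The exact threshold for errors in the cost

When $\delta=0$, Theorem 2 gives $B_{\rm LP}\le HR$. In this case the bound is the usual one obtained from (4): the largest gain from a single deviation, multiplied by the horizon. It turns out that this factor cannot be reduced.

**Theorem 3.** *Fix rationals $\gamma\in(0,1)$, $\kappa\in[1,1/\gamma)$, and $r\in(0,\gamma\kappa]$. Consider instances with these $\gamma,\kappa$ and with $\delta=0<\varepsilon$.*

1. *For every $\eta>0$, it is NP-hard to distinguish*
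$$
R\ge(1-\eta)\frac{Hr}{1+Hr}\,U\qquad\text{from}\qquad R\le(1+\eta)\,rU .
$$
*The number of actions depends only on $\gamma,\kappa,r,\eta$.*
2. *There is a polynomial-time valid bound that is at most $(1+r)\frac{Hr}{1+Hr}U$ whenever $R\le rU$.*

The proof is in Appendix E.

**Corollary 2.** *Fix $\gamma$ and $\kappa$, and assume P ≠ NP. A polynomial-time valid bound with $B\le H'R$ on all instances with $\delta=0$ exists if and only if $H'\ge1/(1-\gamma\kappa)$.*

*Proof.* Theorem 2 gives sufficiency. The ratio of the two thresholds in Theorem 3, part 1, tends to $H$ as $r,\eta\to0$, which gives necessity. ∎

### E. Discussion

The lower bounds apply to guarantees that see the true model only through the conditions of Definition 1. They do not restrict bounds that evaluate the true Bellman operator, such as [1, Theorem 1]. They are worst-case statements, so they also leave room for improvements on structured classes such as inventory models. Our constant $C$ is very large and we have not optimized it; the content of Theorem 1 is asymptotic in $\lambda$.

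## IV. Some instances of the main results

### A. Known costs and total variation distance

For $w\equiv1$ and $\varepsilon=0$, (1) is the classical bound $U=\gamma\delta\operatorname{span}(\hat V^\star)/(1-\gamma)$. Fix any $\delta\in(0,1/25]$ and take $\gamma$ close enough to one. Unless P = NP, no polynomial-time method can always certify a loss of at most $0.99\,U$, even when $\hat\pi^\star$ is exactly optimal throughout the ball.

### B. Weight functions and cost transformations

When $\varepsilon=0$ the true cost is known, so the transformed cost distances of [1] are available for every affine transformation and every weight. In Corollary 1, part 2, the string $y$ may list new weights, affine transformations, and metrics. The function $B(I,y)$ checks sufficient conditions for their use and evaluates the resulting bound. Hence even the best polynomial-size choice cannot always remove more than a fraction $C/\lambda$ of $U$, unless NP = coNP.

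The obstruction does not require a discount factor near one. With $\gamma=1/2$ and $\kappa\uparrow2$, Theorem 1 still has $C/\lambda\to0$. In that case the long horizon comes entirely from the growth of the weight.

## V. Conclusion

We have shown that the distance-based bound of [1] is asymptotically the best guarantee obtainable in polynomial time, even on instances whose worst-case loss is zero. This assumes P ≠ NP, a transition radius $\delta\le1/25$, and $\gamma\delta H\to\infty$. We found the order of the improvement that remains possible, and the exact approximation threshold for cost errors.

For $\kappa>1$, our construction uses a metric that makes it expensive to move mass between states of different weight. Whether Theorem 1 holds for weighted total variation with $\kappa>1$ remains open.

## Appendix A: Proof of Lemma 1

Throughout the appendices, $\beta=\gamma\kappa$. Thus $H=1/(1-\beta)=1+\beta H$.

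Part 1 follows from $|(P_{sa}-\hat P_{sa})f|\le\operatorname{Lip}(f)\,W_d(P_{sa},\hat P_{sa})$ and $\operatorname{Lip}(f)\le\ell\|f\|_w$.

For every $f$, the definitions give

$$
c(s,a)+\gamma P_{sa}(\hat V^\star+f)-\hat V^\star(s)=\hat g(s,a)+\xi(s,a)+\gamma P_{sa}f .
$$

Taking $f=\Delta$ and $f=\Delta^\star$ yields (2) and (3). Iterating (2) and using $P_{sa}w\le\kappa w(s)$ and $\hat g\ge0$ gives the outer inequalities of part 2. The middle one is $V^\star\le V^{\hat\pi^\star}$.

The inequality in part 3 follows from $V^\star(s)\le c(s,a)+\gamma P_{sa}V^{\hat\pi^\star}$. Finally, (4) follows by substituting the definition of $g$ and telescoping. ∎

## Appendix B: Proof of Lemma 2

For each sign $\sigma\in\{+,-\}$, the set $\mathcal Z$ contains a root $o_\sigma$, a state $e_\sigma$ for each tuple $e$, and a state $i_\sigma$ for each element $i$. It also contains each element $i$ itself. The kernel $Q$ has the following transitions, and all remaining probability is on self-loops.

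| From | To | Probability |
|---|---|---|
| $o_\sigma$ | $e_\sigma$, for a uniformly chosen tuple $e$ | $24\tau$ in total |
| $e_\sigma$ | $i_\sigma$, for each of the four entries $i$ of $e$ | $\tau/3$ each |
| $i_\sigma$ | $i$ | $2\tau$ |
| $i$ | $o_+$ and $o_-$ | $\tau$ each |

Identifying signs with $\pm1$, set $\phi(o_\sigma)=\sigma$, $\phi(e_\sigma)=\phi(i_\sigma)=-\sigma$, and $\phi(i)=0$.

### A. Proof of part 1

Color the elements with signs so that no tuple is monochromatic. Let $\mathcal Z_\sigma$ consist of $o_\sigma$, all states $e_\sigma$, and the states $i_\sigma$ and $i$ for elements $i$ of color $\sigma$. These two sets are disjoint.

In each row indexed by $\mathcal Z_\sigma$, move mass $\tau$ to $o_\sigma$, taking it as follows.

- In row $o_\sigma$, take it proportionally from the states $e_\sigma$.
- In row $e_\sigma$, keep one entry of color $\sigma$ and take all the mass of the other three.
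- In row $i_\sigma$, take it from the self-loop.
- In row $i$, take all the mass of $o_{-\sigma}$.

Leave the other rows unchanged. The resulting kernel $Q'$ is $\tau$-close to $Q$, and each $\mathcal Z_\sigma$ is closed under it. In every changed row, mass $\tau$ moves from states with $\phi=-\sigma$ to a state with $\phi=\sigma$. Hence $(Q'-Q)\phi=2\sigma\tau$ on $\mathcal Z_\sigma$.

### B. Proof of part 2

A stochastic kernel does not increase the span, so it suffices to treat $n=k$. We may assume $\min f=0$ and $\max f=1$.

Color each element $i$ according to whether $f(i)\ge1/2$. In case (b), one color class $\mathcal C$ contains all entries of at least $1/18$ of the tuples. Replacing $f$ by $1-f$ if necessary, we have $f\ge1/2$ on $\mathcal C$. Define

$$
\begin{gathered}
\mathcal L_0=\mathcal C,\qquad \mathcal L_1=\{i_\pm:i\in\mathcal C\},\qquad \mathcal L_2=\{e_\pm:e\subseteq\mathcal C\},\qquad \mathcal L_3=\{o_\pm\},\\
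\mathcal L_4=\{\text{all }i\},\qquad \mathcal L_5=\{\text{all }i_\pm\},\qquad \mathcal L_6=\{\text{all }e_\pm\}.
\end{gathered}
$$

Consecutive sets are disjoint, and $\mathcal L_3,\dots,\mathcal L_6$ cover $\mathcal Z$. The table gives $Q(\mathcal L_{j-1}\mid z)\ge4\tau/3$ for $z\in\mathcal L_j$ and $1\le j\le6$. It also gives $Q(z\mid z)\ge1-24\tau$ for all $z$. Passing to a $\tau$-close kernel changes the probability of a set by at most $\tau$. Therefore

$$
Q_t(\mathcal L_{j-1}\mid z)\ge\tau/3\quad(z\in\mathcal L_j),\qquad Q_t(z\mid z)\ge1-25\tau .
$$

Run the chain with kernels $Q_1,\dots,Q_k$ from a state in $\mathcal L_j$, where $3\le j\le6$. For each choice of $j$ of the $k$ steps, consider the event that the chain moves to the next lower set at those steps and stays put at all others. These events are disjoint, and each ends in $\mathcal C$. So the probability of ending in $\mathcal C$ is at least

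$$
\binom kj\Bigl(\frac\tau3\Bigr)^j(1-25\tau)^k\ \ge\ \Bigl(\frac{k\tau}{3j}\Bigr)^j4^{-25\tau k}\ \ge\ 18^{-6}\,4^{-26}=2p_0 .
$$

Here we used $1-x\ge4^{-x}$ on $[0,1/2]$ and $1\le k\tau\le1.02$. It follows that $p_0\le Q_1\cdots Q_kf\le1$ at every state. ∎

## Appendix C: Proof of Theorem 1

### A. The instance

Apply Lemma 2 with $\tau=\delta/(2\kappa)$. Then $k\le2/\tau\le4/(\gamma\delta)$. If $\kappa=1$, let $T=0$. Otherwise fix $T\ge2$ with $\beta^{T-1}H\le1$.

The states are the pairs $(z,t)\in\mathcal Z\times\{0,\dots,T\}$, and we call $t$ the layer. Let $w(z,t)=\kappa^t$ and $t^+=\min\{t+1,T\}$. Distinct states in layer $t$ are at distance $2\kappa^t$. States in different layers are at distance $\Lambda=2H\kappa^T$. This is a metric with $\ell=1$. For $\kappa=1$ it gives total variation, and $w\equiv1$.

Let $s_0=(o_+,0)$. There are two actions. Action $0$ sends $(z,t)$ to $(z',t^+)$ with $z'\sim Q(\cdot\mid z)$. Action $1$ does the same, except that at $s_0$ it draws $z'\sim Q(\cdot\mid o_-)$. Clearly $\hat P_{sa}w\le\kappa w(s)$.

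We prescribe the value function by shaping the cost, as in [18]. Put $F(z,t)=\kappa^t\phi(z)$, $\theta=\varepsilon+\gamma\delta$, and $g_0=(7+4k/p_0)\theta$. Define

$$
\hat c(s,a)=F(s)-\gamma\hat P_{sa}F+\hat g(s,a),\qquad
\hat g(s,a)=\begin{cases}0,&a=0,\\ g_0,&a=1,\ s=s_0,\\ 3H\theta w(s),&a=1,\ s\ne s_0.\end{cases}
$$

Then $F$ solves the Bellman equation. Hence $\hat V^\star=F$, $\hat\pi^\star\equiv0$, and $\hat g$ is the action gap. Also $\operatorname{Lip}(F)=1$, so $\theta$ agrees with its definition in Section III. The parameters are fixed, so the construction takes polynomial time.

### B. Case (a)

Define $\mathcal M$ by making two changes to $\hat{\mathcal M}$.

- Under action $0$ at states $(z,t)$ with $z\in\mathcal Z_\sigma$, replace $Q$ by $Q'$ and add $\sigma\varepsilon\kappa^t$ to the cost.
- Under action $1$ at $s_0$, use $Q'(\cdot\mid o_-)$ and subtract $\varepsilon$ from the cost.

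Each changed row moves mass at most $\tau$ within layer $t^+$, at transport cost at most $2\tau\kappa^{t^+}\le\delta\kappa^t$. The expected next weight is unchanged. So $\mathcal M$ is admissible.

For $z\in\mathcal Z_\sigma$, Lemma 2 gives

$$
\sigma\,\xi((z,t),0)=\varepsilon\kappa^t+2\gamma\tau\kappa^{t^+}\ge0 .
$$

This equals $\theta\kappa^t$ if $t<T$ or $\kappa=1$. Since $\mathcal Z_\sigma$ is closed, (2) gives $\sigma\Delta(o_\sigma,0)=H\theta$ if $\kappa=1$, and $\sigma\Delta(o_\sigma,0)\ge\theta\sum_{t<T}\beta^t\ge(H-1)\theta$ otherwise.

The pairs $(s_0,1)$ and $((o_-,0),0)$ have the same transition row and the same mismatch. By (2) and (3), $g(s_0,1)=g_0+\Delta(o_-,0)-\Delta(o_+,0)$. Since $w(s_0)=1$,

$$
R\ge-g(s_0,1)\ge U-(9+4k/p_0)\theta\ge U-\frac{C\theta}{\gamma\delta}=\Bigl(1-\frac C\lambda\Bigr)U,
$$

where $C=9+16/p_0$.

### C. Case (b)

Let $\mathcal M$ be any admissible model. By (4), it suffices to show that $g(s,1)>0$ for all $s$. For $s\ne s_0$, (3) gives

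$$
g(s,1)\ge(3H-1-\beta H-H)\theta w(s)=H\theta w(s)>0 .
$$

At $s_0$, (2) and (3) give

$$
g(s_0,1)\ge g_0-2\theta-\gamma\,\bigl|(P_{s_01}-P_{s_00})\Delta\bigr| . \tag{6}
$$

Suppose first that $\kappa=1$. The kernel $P_0$ of action $0$ is $\tau$-close to $Q$, and $\Delta=\sum_{n\ge0}\gamma^nP_0^n\,\xi(\cdot,0)$. Since $\sum_{n\ge0}(1-p_0)^{\lfloor n/k\rfloor}=k/p_0$, Lemma 2 gives $\operatorname{span}(\Delta)\le2\theta k/p_0$. So the right side of (6) is positive.

Now suppose that $\kappa>1$. Fix $s=(z,t)$ with $t<T$ and an action $a$. Take an optimal transport plan from $\hat P_{sa}$, which is supported on layer $t+1$, to $P_{sa}$. Its cost is at most $\delta\kappa^t$. This has two consequences.

- Displaced mass travels at least $2\kappa^{t+1}$, so at most $\tau$ of it is displaced. Hence the $\mathcal Z$-marginal $\bar P_{sa}$ of $P_{sa}$ is within $\ell_1$ distance $2\tau$ of that of $\hat P_{sa}$.
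- At most $\delta\kappa^t/\Lambda$ of the mass lies outside layer $t+1$.

Write $\Delta_t(z)=\kappa^{-t}\Delta(z,t)$. Since $|\Delta|\le H\theta\kappa^T$, the second point gives

$$
\bigl|P_{sa}\Delta-\kappa^{t+1}\bar P_{sa}\Delta_{t+1}\bigr|\le\frac{\delta\kappa^t}{\Lambda}\cdot2H\theta\kappa^T\le\theta\kappa^t . \tag{7}
$$

By (2) and (7), for $t<T$ we can write $\Delta_t=\xi_t+\beta Q_t\Delta_{t+1}$, where $|\xi_t|\le2\theta$ and $Q_t$ is $\tau$-close to $Q$. Therefore

$$
\Delta_1=\sum_{n=0}^{T-2}\beta^nQ_1\cdots Q_n\,\xi_{n+1}+\beta^{T-1}Q_1\cdots Q_{T-1}\Delta_T .
$$

Lemma 2, the bound $|\Delta_T|\le H\theta$, and the choice of $T$ give $\operatorname{span}(\Delta_1)\le4\theta k/p_0+2\theta$. Applying (7) to both actions in (6), we obtain

$$
g(s_0,1)\ge g_0-4\theta-\operatorname{span}(\Delta_1)\ge\theta>0 .
$$

The theorem now follows from Fact 1. ∎

## Appendix D: Proof of Theorem 2

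Each $\xi^\pm(s,a)$ is the value of a linear program whose variables are a cost and a transport plan. The number $b$ is then found by solving one linear program over $\mathcal F$ for each pair $(s,a)$. So $B_{\rm LP}$ is computable in polynomial time.

By Lemma 1, every admissible row satisfies

$$
\gamma\,|(P_{sa}-\hat P_{sa})f|\le\omega w(s)\qquad\text{whenever }\|f\|_w\le K. \tag{8}
$$

### A. Proof that $b\le R$

Fix $f\in\mathcal F$ and a pair $(s,a)$. The quantity

$$
\zeta(s,a)=c(s,a)-\hat c(s,a)+\gamma(P_{sa}-\hat P_{sa})(\hat V^\star+f)
$$

is affine on the convex set of admissible choices of $(c(s,a),P_{sa})$. It vanishes at the nominal choice, and by (8) it is within $\omega w(s)$ of $\xi(s,a)$. Its range therefore contains $[j^-(s,a),j^+(s,a)]$.

The constraints on different pairs are independent. So some admissible model has $\zeta(s,a)=f(s)-\gamma\hat P_{sa}f$ for $a=\hat\pi^\star(s)$, and $\zeta(s,a)=j^-(s,a)$ for all other pairs. In this model,

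$$
c(s,a)+\gamma P_{sa}(\hat V^\star+f)=\hat V^\star(s)+\hat g(s,a)+\gamma\hat P_{sa}f+\zeta(s,a).
$$

Taking $a=\hat\pi^\star(s)$ shows that $V^{\hat\pi^\star}=\hat V^\star+f$. For other actions, the same identity shows that the left side of (5) equals $-g(s,a)$. This is at most $Rw(s)$ by Lemma 1, part 3. Hence $b\le R$.

### B. Proof that $R\le B_{\rm LP}$

Fix an admissible model and let $L=\|\Delta-\Delta^\star\|_w$ be its loss. Put

$$
D=H\theta-K=2H\omega=\frac{\lambda}{2(1+\lambda)}\,U .
$$

We must show that $L\le2D+Hb$. We do so by constructing an element of $\mathcal F$ that tracks a truncation of $\Delta$.

For $\|f\|_w\le K$, (8) and the definition of $j^\pm$ give

$$
\begin{aligned}
\gamma\hat P_{sa}f+j^+(s,a)&\ge\xi(s,a)+\gamma P_{sa}f-2\omega w(s),\\
\gamma\hat P_{sa}f+j^-(s,a)&\le\xi(s,a)+\gamma P_{sa}f+2\omega w(s).
\end{aligned}\tag{9}
$$

*Step 1: construction of $f$.* Let $h=\max\{\Delta-Dw,\,-Kw\}$. By Lemma 1, $\|h\|_w\le K$. For a function $f$, let $(\Phi f)(s)$ be the point nearest to $h(s)$ in the interval

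$$
\bigl[\gamma\hat P_{sa}f+j^-(s,a),\ \gamma\hat P_{sa}f+j^+(s,a)\bigr],\qquad a=\hat\pi^\star(s).
$$

The map $\Phi$ is a $\beta$-contraction in $\|\cdot\|_w$. The interval contains $\gamma\hat P_{sa}f$, so $(\Phi f)(s)$ lies between $h(s)$ and $\gamma\hat P_{sa}f$. Hence $\Phi$ preserves the ball $\|f\|_w\le K$, and its fixed point $f$ belongs to $\mathcal F$.

If $f(s)<h(s)$, then $f(s)$ is the upper endpoint of its interval. If $f(s)>h(s)$, it is the lower endpoint.

*Step 2: $\Delta-f\le Dw$.* Let $\mu=\max_s(\Delta-f)(s)/w(s)$, and suppose that $\mu>D$. At a maximizing state, $f(s)<h(s)$. Then (2) and the first line of (9) give $\mu\le\beta\mu+2\omega$. Thus $\mu\le2H\omega=D$, a contradiction.

*Step 3: comparison with $\Delta^\star$.* Let $\mu'=\max_s(f-\Delta^\star)(s)/w(s)$. Let $s$ be a maximizing state and $a=\pi^\star(s)$. Step 2 gives $L\le D+\mu'$. Suppose that $L>2D+Hb$, so that $\mu'>D+Hb$.

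First assume that $a\ne\hat\pi^\star(s)$ or $f(s)>h(s)$. Then

$$
f(s)\le\gamma\hat P_{sa}f+j^-(s,a)+\hat g(s,a)+bw(s).
$$

This follows from (5) if $a\ne\hat\pi^\star(s)$, and from the lower endpoint property otherwise. With (2) and the second line of (9), it gives $\mu'\le\beta\mu'+2\omega+b$. Thus $\mu'\le D+Hb$, a contradiction.

It remains to treat $a=\hat\pi^\star(s)$ and $f(s)\le h(s)$. There are two cases.

- If $h(s)=-Kw(s)$, then $\mu'\le-K+H\theta=D$, a contradiction.
- Otherwise $f(s)\le\Delta(s)-Dw(s)$. The two policies agree at $s$, so (2) gives $(\Delta-\Delta^\star)(s)=\gamma P_{sa}(\Delta-\Delta^\star)\le\beta Lw(s)$. Hence $L\le D+\mu'\le\beta L$, which contradicts $L>0$. ∎

## Appendix E: Proof of Theorem 3

### A. Proof of part 1

We use the product partition system of Feige [16], together with the standard method of decoding labels from large Fourier coefficients [13].

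*The instance.* Let $p=r/\beta$ and $\nu=\eta/(2H)$. Choose integers $q\ge2$ and $T\ge1$ such that

$$
\Bigl(1-\frac1q\Bigr)\sum_{t<T}(\beta-r)^t(1-\beta^{T-t})\ge\frac{1-\eta}{1-\beta+r}. \tag{10}
$$

This is possible because the sum tends to $1/(1-\beta+r)$ as $T\to\infty$. Take a label cover instance from Fact 2 with $\nu_0=\nu^3/q$.

The states are $(x,t)$ and $(y,u,t)$, where $x\in\mathcal X$, $y\in\mathcal Y$, $u\in[q]^n$, and $0\le t\le T$. States in layer $t$ have weight $\kappa^t$. The actions are $\{0\}\cup[m]$. All states in layer $T$ are absorbing. For $t<T$, the transitions are as follows.

- The state $(y,u,t)$ moves to $(y,u,t+1)$ under every action.
- With probability $1-p$, the state $(x,t)$ moves to $(x',t+1)$, with $x'$ uniform on $\mathcal X$.
- With probability $p$, it moves to $(y,u,t+1)$, with $y$ a uniform neighbor of $x$. Under action $0$, the vector $u$ is uniform. Under $a\in[m]$, it is uniform conditioned on $u_{\varphi_{xy}(a)}=1$.

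Let $\hat c(s,0)=0$ and $\hat c(s,a)=2w(s)$ for $a\ne0$. Take $\varepsilon=1$, $\delta=0$, and any metric. Then $\hat V^\star=0$, $\hat\pi^\star\equiv0$, and $U=2H$. The construction is polynomial because $q,n,m,T$ are constants.

*Value one.* Let $a(\cdot)$ and $k(\cdot)$ satisfy all edges. Define $f_y(u)=-1$ if $u_{k(y)}=1$, and $f_y(u)=1$ otherwise. Consider the admissible model in which every action at $(x,t)$ costs $\kappa^t$, action $0$ at $(y,u,t)$ costs $\kappa^tf_y(u)$, and all other costs are nominal.

For $t<T$, the value $V^{\hat\pi^\star}(y,u,t+1)$ equals $f_y(u)$ times a factor that depends only on $t$ and is at least $\kappa^{t+1}H(1-\beta^{T-t})$. The mean of $f_y$ is $1-2/q$ under action $0$, and $-1$ under action $a(x)$. Hence

$$
-g((x,t),a(x))\ge(1-1/q)\,rU\kappa^t(1-\beta^{T-t}).
$$

Consider the policy that plays $a(x)$ at $(x,t)$ for $t<T$, and $0$ elsewhere. Started at $(x,0)$, it is still on the $\mathcal X$ side at time $t<T$ with probability $(1-p)^t$. Since $\beta(1-p)=\beta-r$, (4) and (10) give

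$$
R\ge\frac{(1-\eta)\,rU}{1-\beta+r}=(1-\eta)\frac{Hr}{1+Hr}\,U .
$$

*Value at most $\nu_0$.* Fix an admissible model and a layer $t<T$. By Lemma 1, the function $f_y(u)=V^{\hat\pi^\star}(y,u,t+1)/(H\kappa^{t+1})$ takes values in $[-1,1]$. For uniform $u$, define

$$
\psi_y(k)=\mathbb E f_y-\mathbb E[f_y\mid u_k=1],\qquad
\Psi_t(x)=\max_{a\in[m]}\ \mathbb E_{y\sim x}\bigl[\max\{\psi_y(\varphi_{xy}(a)),0\}\bigr],
$$

where $y\sim x$ is a uniform neighbor. Clearly $\Psi_t\le2$. We claim that the average of $\Psi_t$ over $\mathcal X$ is at most $3\nu$.

The functions $\chi_k(u)=(q\mathbf 1\{u_k=1\}-1)/\sqrt{q-1}$ are orthonormal, and $\psi_y(k)=-\sqrt{q-1}\,\mathbb E[f_y\chi_k]$. Bessel's inequality gives $\sum_k\psi_y(k)^2\le q$. So the list $\{k:\psi_y(k)>\nu\}$ has at most $q/\nu^2$ members.

Label each $x$ by an action $a(x)$ that attains $\Psi_t(x)$. Label each $y$ by a uniform member of its list, or arbitrarily if the list is empty. Let $\alpha$ be the fraction of edges for which $\varphi_{xy}(a(x))$ lies in the list of $y$. This labeling satisfies an expected fraction of at least $\alpha\nu^2/q$ of the edges. Hence $\alpha\le\nu$, and the average of $\Psi_t$ is at most $\nu+2\alpha\le3\nu$, as claimed.

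Admissibility gives $c(s,0)\le w(s)\le c(s,a)$ for $a\ne0$. Therefore

$$
-g((x,t),a)\le rH\kappa^t\,\Psi_t(x)\qquad(t<T),
$$

and $-g\le0$ at all other states. By (4), the loss is zero from those other states, since they never lead back to a state $(x,t)$ with $t<T$.

Now start from $(x,t)$ with $t<T$. Under any policy, the probability of being at a given state $(x',t+i)$ after $i\ge1$ steps, where $t+i<T$, is at most $1/|\mathcal X|$. By (4),

$$
\frac{(V^{\hat\pi^\star}-V^\star)(x,t)}{\kappa^t}\le rH\Bigl(2+3\nu\sum_{i\ge1}\beta^i\Bigr)\le rU\Bigl(1+\frac32\nu H\Bigr)\le(1+\eta)\,rU .
$$

### B. Proof of part 2

For $\delta=0$, we have $K=H\varepsilon$ and $j^\pm=\pm\varepsilon w$. Thus $\Delta\in\mathcal F$ for every admissible model, and (3) and (5) give $-g(s,a)\le bw(s)$.

Let $\mathcal M_1$ be the admissible model with $c=\hat c+\varepsilon w$ on the actions chosen by $\hat\pi^\star$, and $c=\hat c-\varepsilon w$ on all other actions. Its loss $R_1\le R$ is computable in polynomial time. We show that

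$$
B'=\frac{b}{b+2\varepsilon}\,(U+R_1)
$$

is a valid bound.

Fix an admissible model with optimal policy $\pi$, and a start state $s$. Let $L=V^{\hat\pi^\star}(s)-V^\pi(s)$ and $\Gamma=\hat V^\pi(s)-\hat V^\star(s)$. Define

$$
Z_\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tw(S_t),\qquad N=\mathbb E^\pi\sum_{t\ge0}\gamma^tw(S_t)\mathbf 1\{A_t\ne\hat\pi^\star(S_t)\},
$$

and define $Z_{\hat\pi^\star}$ in the same way as $Z_\pi$. These quantities are the same in all admissible models because $\delta=0$. We have

$$
L\le bN,\qquad L\le\varepsilon(Z_{\hat\pi^\star}+Z_\pi)-\Gamma,\qquad \varepsilon(Z_{\hat\pi^\star}-Z_\pi)+2\varepsilon N-\Gamma\le R_1w(s).
$$

The first inequality follows from (4), and the second from $|c-\hat c|\le\varepsilon w$. The third holds because its left side is the difference between the values of $\hat\pi^\star$ and $\pi$ in $\mathcal M_1$.

The last two inequalities and $Z_\pi\le Hw(s)$ give $L+2\varepsilon N\le(R_1+U)w(s)$. Multiplying by $b$ and using the first gives $(b+2\varepsilon)L\le b(R_1+U)w(s)$. So $B'$ is valid.

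If $R\le rU$, then $b\le rU$ and $R_1\le rU$. Since $2\varepsilon=U/H$, we conclude that $B'\le(1+r)\frac{Hr}{1+Hr}U$. ∎
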